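# A short proof of the jump-cut facet theorem for hop-constrained spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Gouveia, Simonetti and Uchoa modeled the hop-constrained minimum spanning tree problem by directed cuts in a layered graph. By projection they obtained the jump-cut inequalities, and they determined which of these define facets when the graph is complete, the hop limit is $H\ge3$ and there are at least $H+1$ non-root nodes. We give a short, self-contained proof of this characterization under the same assumptions. After two classes of the defining partition are merged, one observation gives both validity and necessity, and three arc exchanges give sufficiency. We also prove their dominance theorem directly. With the indegree equations imposed, the projection of the layered cut relaxation is contained in that of the hop-indexed flow relaxation. Without these equations the containment can fail, but the cut model still gives at least as good a bound for nonnegative costs.

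**Keywords** Hop constraints · Spanning trees · Layered graphs · Facets

**Mathematics Subject Classification** 90C27 · 90C57

## 1 Introduction

Let $G=(V,A)$ be a loopless directed graph on $V=\{0,1,\dots,n\}$ in which no arc enters the root $0$, and let $H$ be a positive integer. A *feasible tree* is a spanning arborescence rooted at $0$ whose nodes all have depth at most $H$. In its directed form, the hop-constrained minimum spanning tree problem (HMSTP) asks for a cheapest feasible tree.

Formulations of the HMSTP are surveyed in [3]. They include the hop-indexed flow model of Gouveia [4], called Hop-MCF, and a model built on the jump inequalities of Dahl [1], whose polytope was studied by Dahl et al. [2]. Gouveia, Simonetti and Uchoa [7] introduced a cut model on a layered graph, called Hop-Cut, and stated two theorems. The first says that Hop-Cut dominates Hop-MCF; its proof is left to the report [6]. The second characterizes the facet defining jump-cut inequalities. Gouveia, Leitner and Ljubić [5] later obtained facets combining jumps and cuts for the diameter-constrained problem. We know of no proof of the second theorem other than the one in [7].

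Our main purpose is to simplify that proof. For sufficiency, it treats six groups of coefficients with four families of trees. It carries two unknown parameters, finishes with an elimination using the indegree equations, and relies on the dimension of the polytope from [2]. For necessity it uses two separate arguments.

We keep two ingredients of [7]: the standard indirect method for proving facets (see [10]), and trees built on one representative of each class of the partition. The simplification comes from rewriting the inequality so that all arcs from one level to the next have coefficient zero, and then normalizing on a tight tree made of such arcs. It remains only to show that every coefficient vanishes, and three exchanges do this. The dimension of the polytope follows at the same time.

Section 2 recalls the Hop-Cut model. Section 3 compares it with Hop-MCF and then rewrites the jump-cut inequalities. Section 4 concludes. The whole proof of the facet theorem consists of Sect. 3.1 and Appendix A, and it is independent of the comparison of models. Appendix B supplements that comparison.

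## 2 The layered graph and the Hop-Cut model

We write $[U,U']$ for the set of arcs from $U$ to $U'$, and $x(B)=\sum_{e\in B}x_e$ for an arc set $B$. Trees are identified with their incidence vectors. Every feasible tree satisfies the indegree equations

$$\sum_{i:(i,j)\in A}x_{ij}=1,\qquad j\in V\setminus\{0\}. \tag{1}$$

The node set $V_L$ of the layered graph consists of the root $(0,0)$ and the *copies* $(j,1),\dots,(j,H)$ of each $j\neq0$. The nodes $(j,H)$ are the *terminals*. For $(i,j)\in A$ there is an *ordinary arc* from $(i,h-1)$ to $(j,h)$ whenever both nodes exist. There is also an *auxiliary arc* from $(j,h)$ to $(j,H)$ for $j\ne0$ and $1\le h<H$.

The vector $X$ has one entry for each arc of this acyclic graph, and $X^h_{ij}$ is the entry of the ordinary arc from $(i,h-1)$ to $(j,h)$. The linear relaxation of the model of [7] has the following constraints.

**Model Hop-Cut**

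$$X([V_L\setminus S,S])\ge1\qquad\text{for each } S\subset V_L \text{ containing a terminal but not the root}, \tag{2}$$

$$x_{ij}=\sum_h X^h_{ij}\quad\text{for }(i,j)\in A,\qquad X\ge0,\qquad 0\le x\le1. \tag{3}$$

## 3 Comparing Hop-Cut with earlier models

The linear relaxation of the model of [4] uses one flow for each non-root node.

**Model Hop-MCF** The vector $x\ge0$ satisfies (1). For each $k\ne0$ there is a nonnegative unit flow $y^k$ on the ordinary arcs, from the root to the set of copies of $k$, which leaves no copy of $k$ and satisfies

$$\sum_h y^{hk}_{ij}\le x_{ij},\qquad (i,j)\in A. \tag{4}$$

Theorem 1 of [7] states that the projection of Hop-Cut onto the $x$ variables lies in that of Hop-MCF. For this to hold, equations (1) must be understood as part of Hop-Cut. Indeed, in the complete graph with $n=H=2$, setting all variables to $1$ satisfies (2) and (3) but violates (1). We treat the model both with and without these equations.

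**Theorem 1** *Let $(x,X)$ satisfy (2) and (3).*

*(a) If $x$ satisfies (1), then $x$ extends to a solution of the linear relaxation of Hop-MCF.*

*(b) In any case, some $x'\le x$ extends to such a solution. Hence, for nonnegative costs, the linear programming bound of Hop-Cut is at least that of Hop-MCF.*

*Proof of (a).* Fix $k\neq0$. By (2) and the max-flow min-cut theorem, there is a unit flow from the root to $(k,H)$ within the capacities $X$. Decompose it into paths and stop each path at its first copy of $k$.

The stopped paths use only ordinary arcs. Indeed, no arc leaves a terminal, so an auxiliary arc on a path to $(k,H)$ must start at a copy of $k$. The stopped paths therefore add up to a flow $y^k$ of the required kind with $y^{hk}_{ij}\le X^h_{ij}$. Summing over $h$ gives (4). □

According to [7], the proof in [6] also rests on the equivalence of cuts and flows, and we claim no new idea for part (a). Part (b) is proved in Appendix B.

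### 3.1 Jump-cut inequalities in the $x$ space

As in [7], assume now that $H\ge3$, that $n\ge H+1$, and that $A$ contains all $n^2$ arcs $(i,j)$ with $j\notin\{0,i\}$. Let $P(n,H)$ be the convex hull of the feasible trees. These trees are exactly the 0–1 solutions of the jump formulation [3], through which [7] defines the polytope.

Partition $V$ into nonempty sets $S_0=\{0\},S_1,\dots,S_{H+1}$, and put

$$J=\bigcup_{j\ge i+2}[S_i,S_j],\qquad W=S_H\cup S_{H+1},\qquad C=[V\setminus W,W].$$

The *jump-cut inequality* [7, (32)] is

$$x(J)+x(C)\ge 2+x([S_{H-1},S_{H+1}]). \tag{5}$$

We merge the last two classes by giving each $v\in S_i$ the *level* $\ell(v)=\min\{i,H\}$, so that $W$ is level $H$. An arc $(u,v)$ is a *step* if $\ell(v)=\ell(u)+1$, and a *skip* if $\ell(v)\ge\ell(u)+2$. Let $K$ be the set of skips. Since $J$ is the disjoint union of $K$ and $[S_{H-1},S_{H+1}]$, inequality (5) is simply

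$$x(K)+x(C)\ge2. \tag{6}$$

**Lemma 1** *A feasible tree without skips has $x(C)=|W|$.*

*Proof* The level rises by at most one along each arc of the tree. So every node of $W$ has depth $H$, and none is the parent of another. □

Every feasible tree has $x(C)\ge1$, and $|W|\ge2$. Thus Lemma 1 shows that (6) is valid. The next result is Theorem 2 of [7]; we prove it in Appendix A.

**Theorem 2** *Let $H\ge3$ and $n\ge H+1$. Inequality (5) defines a facet of $P(n,H)$ if and only if $|S_H|=|S_{H+1}|=1$.*

The condition says that $W$ has just two nodes, say $p$ and $q$. In that case (1) gives $x(C)=2-x_{pq}-x_{qp}$, and (6) becomes

$$g(x):=x(K)-x_{pq}-x_{qp}\ge0. \tag{7}$$

In words, a feasible tree that uses an arc inside the last level must use a skip. For example, with $H=3$, $n=4$ and $S_i=\{i\}$, inequality (33) of [7] takes the form

$$x_{02}+x_{03}+x_{04}+x_{13}+x_{14}\ge x_{34}+x_{43}.$$

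## 4 Conclusion

A jump-cut inequality depends on its last two classes only through their union $W$, and this explains the facet condition. A feasible tree without skips enters $W$ exactly $|W|$ times, so it meets the inequality with equality exactly when $|W|=2$. In that case, exchanges starting from such trees span a facet. Otherwise the face lies strictly inside the face of an ordinary cut inequality.

## Appendix A: Proof of Theorem 2

Let $F$ be the face of $P=P(n,H)$ defined by (6). Call a tree *tight* if it is feasible and lies in $F$. The *star* is the tree in which every non-root node is a child of the root.

**Necessity.** Let $|W|\ge3$. By Lemma 1 every tight tree has a skip, and so has $x(C)=1$. Hence $F$ lies in the face $F'$ defined by $x(C)\ge1$. The star shows that $F'\neq P$.

Pick $p\in W$ and modify the star by making $p$ the parent of the other nodes of $W$. This tree lies in $F'$. It has a skip into $S_2$ and another into $p$, so it does not lie in $F$. Thus $F\subsetneq F'\subsetneq P$, and $F$ is not a facet.

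**Sufficiency.** Let $W=\{p,q\}$, so that a feasible tree is tight exactly when $g(x)=0$.

A *spine* is a sequence $s=(s_0,\dots,s_H)$ of nodes with $\ell(s_i)=i$. Let $T(s)$ be the tree in which each $v\ne0$ has parent $s_{\ell(v)-1}$. It consists of steps and is tight. Let $w(s)$ be the arc from $s_H$ to the other node of $W$. For a tree $T$ and an arc $e=(u,v)$, let $T[e]$ be the result of making $u$ the parent of $v$, and write $T[e,f]$ for $T[e][f]$.

Suppose that $\alpha^{T}x=\beta$ holds on $F$, and fix a spine $r$. By adding multiples of (1), we may assume that $\alpha$ vanishes on the arcs of $T(r)$. By then adding a multiple of $g(x)=0$, which involves no step, we may also assume that $\alpha_{0r_2}=0$. Since $T(r)$ is tight, $\beta=0$. We show that $\alpha=0$.

1. *Steps.* If $e$ is a step, then $T(r)[e]$ consists of steps, so depths equal levels and the tree is tight. Hence $\alpha_e=0$.

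2. *Skips and arcs inside $W$.* Let $s$ be a spine and let $e$ be a skip whose head lies on $s$. Passing from $T(s)$ to $T(s)[e]$ increases no depth and brings $s_H$ to depth at most $H-1$. The other node of $W$ is a leaf, so $T(s)[e,w(s)]$ is feasible. Its arcs other than $e$ and $w(s)$ are steps. It is therefore tight, and
$$\alpha_e+\alpha_{w(s)}=0. \tag{8}$$
Since $H\ge3$, a spine through $r_2$ can end at either $p$ or $q$. Taking $e=(0,r_2)$ in (8) gives $\alpha_{pq}=\alpha_{qp}=0$. Every node lies on some spine, so (8) now gives $\alpha_e=0$ for every skip.

3. *All other arcs.* These are the arcs $e=(u,v)$ with $v\notin W$ and $1\le\ell(v)\le\ell(u)$. Take a spine $s$ through $u$, put $m=\max\{\ell(u),2\}$, and consider the tight tree $T=T(s)[(0,s_m),w(s)]$ from case 2. In $T$, the node $u$ is a child of the root.

   The path $0,s_m,\dots,s_H$, followed by $w(s)$, contains $W$. It avoids $v$, because $v\notin W$, $v\ne u$ and $1\le\ell(v)\le\ell(u)\le m$. So the subtree rooted at $v$ contains neither $u$ nor a node of $W$. Its nodes have level, and hence depth, at most $H-1$.

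   In $T[e]$ the node $v$ has depth $2$, so these depths grow by at most one and $T[e]$ is feasible. The arc $e$ replaces a step, and neither occurs in $g$, so $T[e]$ is tight. Its other arcs are covered by cases 1 and 2. Hence $\alpha_e=0$.

Thus every equation valid on $F$ is a linear combination of the $n$ equations (1) and $g(x)=0$, and so $\dim F\ge n^2-n-1$. The equations (1) are independent, so $\dim P\le n^2-n$. The star is not tight, so $\dim F<\dim P$. Therefore $\dim P=n^2-n$ and $F$ is a facet. □

*Remark* The equation $x(C)=1$ in the necessity proof takes the place of equation (37) of [7], which as printed does not hold for all tight trees. For $H=3$ and the partition $\{0\},\{1\},\{2\},\{3,4\},\{5\}$, it reads $x_{01}+x_{02}=x_{23}+x_{24}+x_{25}$. The tight tree $\{(0,1),(1,2),(0,3),(3,4),(3,5)\}$ violates it.

## Appendix B: Proof of Theorem 1(b)

We remove excess capacity. The idea comes from Lovász's theorem on subgraphs that preserve connectivity from a root [9]; see Joó [8] for a fractional version. We prove what we need.

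Give the ordinary arcs the capacities $X$. Replace the auxiliary arcs by *waiting arcs* of capacity $1$ from $(j,h)$ to $(j,h+1)$, for $j\neq0$ and $1\le h<H$. Add a source $\sigma$ with one arc, of capacity $1$, to the root. Call the capacities *adequate* if each terminal can receive a unit flow from $\sigma$. Initially they are adequate, since the stopped paths in the proof of (a), whose construction did not use (1), can be continued along waiting arcs.

**Claim** *Let $f$ be a maximum flow from $\sigma$ to a node $z$. Lowering the capacities of the ordinary arcs entering $z$ to their values in $f$ preserves adequacy.*

To prove the claim, let $c(S)$ and $c'(S)$ be the capacities entering a node set $S$ before and after the change. Let $M\ni z$ be the sink side of a minimum $\sigma$–$z$ cut before the change. The flow $f$ saturates the arcs entering $M$, so every changed arc has both ends in $M$. Since $f$ remains feasible, $M$ remains a minimum cut.

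Let $S$ contain a terminal but not $\sigma$. If $z\notin S$, then $c'(S)=c(S)\ge1$. If $z\in S$, then $c'(S\cap M)\ge c'(M)$, and submodularity of cut capacities gives

$$c'(S)\ge c'(S\cup M)+c'(S\cap M)-c'(M)\ge c'(S\cup M)=c(S\cup M)\ge1.$$

The claim follows from the max-flow min-cut theorem.

For each $j\ne0$ in turn, apply the claim to $z=(j,1),\dots,(j,H)$ in this order. Call the maximum flows $f_1,\dots,f_H$ and their values $\lambda_1,\dots,\lambda_H$, and put $\lambda_0=0$. For $h\ge2$, obtain $f_h$ by continuing $f_{h-1}$ along the waiting arc and then augmenting along shortest augmenting paths. Augmentation never lowers the flow on an arc entering the sink. Hence the ordinary arcs entering $(j,h)$ retain total capacity at most $\lambda_h-\lambda_{h-1}$. The sum over $h$ is at most $\lambda_H\le1$.

Let $X'$ be the final capacities and put $x'_{ij}=\sum_h (X')^{h}_{ij}$. Then $0\le x'\le x$, and every indegree of $x'$ is at most $1$.

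For $k\ne0$, decompose a unit flow to $(k,H)$ within the final capacities into paths. Stop each path at its first copy of $k$, and delete the source arc and the waiting arcs. This leaves walks in $G$ from $0$ to $k$, of total weight $1$, each having at most $H$ arcs and meeting $k$ only at its end. Let $y^{hk}_{ij}$ be the total weight of the walks whose $h$th arc is $(i,j)$. Then $y^k$ is a flow of the kind required by Hop-MCF, and it satisfies (4) for $x'$. In particular, the indegree of $k$ in $x'$ is at least $1$, so $x'$ satisfies (1). □
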